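\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Limits of Componentwise Estimation of Normal Location and Correlation: Sensitivity, Efficiency and the Dimension of the Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Componentwise robust estimators, such as the componentwise minimum density power divergence estimator of Chakraborty, Basu and Ghosh, see the data only through low dimensional margins. We ask how efficient an asymptotically linear estimator based on $k$-variate margins can be at the $p$-variate normal model, when its Euclidean gross-error sensitivity is at most $c$ times the square root of the number of estimated parameters. For independent components and every $p$, no such location estimator is more efficient than the univariate Huber estimator with sensitivity $(2k-1)c$. In the limit $p\to\infty$, this bound on the excess variance is asymptotically exact for fixed $k$ and large $c$, and exact on the logarithmic scale for fixed $c>1$ and large $k$. For correlations, the least excess variance in the same limit is $\exp\{-(1+o(1))\,c\,(k-1)\cot(\pi/(4k-4))\}$ for fixed $k\ge2$ and large $c$. For large $k$ we determine its exponent within a factor $4/\pi$. The constructions keep their limiting performance whenever the average squared correlation tends to zero. One of them estimates location from pairs of variables with limiting efficiency $98.6\%$ at $c=1.007$; the componentwise divergence estimator needs $c\approx2.2$ for a similar efficiency. Finally, under independence, margins of dimension about $\sqrt{(\log p)/2}$ are necessary and sufficient to bring the sensitivity for location down to $1+p^{-1+o(1)}$.
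\end{abstract}

\section{Introduction}
Balancing efficiency against resistance to outliers is a central task in the estimation of multivariate location and scatter. Its classical formulation is due to Hampel (1968) \cite{hampel}: minimize the asymptotic variance at the model subject to a bound on the influence function. For a univariate normal mean, the solution is the estimator of Huber (1964) \cite{huber}. The multiparameter problem is solved in Hampel et al.~(1986) \cite{hrrs} and Rieder (1994) \cite{rieder}. At the standard $p$-variate normal distribution the conflict between the two aims fades as $p$ grows. The spatial median has the smallest possible Euclidean gross-error sensitivity, which is asymptotic to $\sqrt p$, and its efficiency tends to one; see Brown (1983) \cite{brown} for the efficiency. These optimal procedures, however, weight an observation according to all its coordinates at once.

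Many estimators are instead assembled from low dimensional margins. Bickel (1964) \cite{bickel} studied coordinatewise estimators of location, and Ma and Genton (2001) \cite{magenton} estimated the scatter matrix one entry at a time. Raymaekers and Rousseeuw (2021) \cite{rr} compared the efficiencies and sensitivities of correlations computed from marginally transformed variables. Agostinelli and Yohai (2016) \cite{ay} and Ghosh et al.~(2026) \cite{gab} minimized sums of robust criteria over pairs or other small groups of variables. Our starting point is the work of Chakraborty, Basu and Ghosh (2024) \cite{cbg}. Their componentwise minimum density power divergence estimator (CMDPDE) applies the divergence of Basu et al.~(1998) \cite{bhhj} first to each variable and then to each pair. They showed under normality that its influence function is bounded, and that its mean and variance estimators are more efficient than those of the simultaneous minimizer with the same tuning parameter.

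These results concern particular estimators or particular families. They leave open how much better any estimator could do with the same margins, and how fast the unrestricted optimum is approached when larger margins are allowed. We know of no earlier bound that depends on the dimension of the margins.

In this article, we study Hampel's problem for influence functions that are sums of functions of at most $k$ coordinates. The model is normal, and sensitivity and variance are normalized by the number of estimated parameters. The lower bounds hold at independent components, for every $p$. The upper bounds in the first two points below refer to the limit $p\to\infty$, and they also hold when the average squared correlation tends to zero. The main findings are as follows.

\begin{itemize}
\item \textbf{A factor $2k-1$ for location:} With $k$-variate margins and sensitivity $c$, the efficiency cannot exceed that of Huber's estimator with sensitivity $(2k-1)c$. The factor $2k-1$ is sharp as $c\to\infty$. In that regime the pairs, which the CMDPDE uses only for correlations, allow the clipping point for location to be tripled.

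\item \textbf{A different constant for correlations:} For fixed $k\geq2$ and $c\to\infty$, the least excess variance decays exponentially in $c$, with exact rate $(k-1)\cot\{\pi/(4k-4)\}$. The excess variance of the CMDPDE decays like $c^{-2}$.

\item \textbf{Small margins nearly suffice:} At independent components, as $k,p\to\infty$, the least squared sensitivity for location exceeds one by $\exp\{-(1+o(1))\min(2k^2,\log p)\}$. For correlations, we place the coefficient of $k^2$ between $1/2$ and $1$.
\end{itemize}

The tools come from outside statistics. The lower bounds use symmetrization to a univariate polynomial, as in Nisan and Szegedy (1994) \cite{ns} and Beals et al.~(2001) \cite{beals}, followed by classical inequalities of Bernstein and of Schur (1919) \cite{schur}. The constructions borrow the multiple angle polynomials of amplitude amplification (Grover (1996) \cite{grover}, Brassard et al.~(2002) \cite{bhmt}). In particular, Lemma \ref{lem:amp} is a real variable form of the device behind quantum rejection sampling (Ozols et al.~(2013) \cite{orr}).

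Section \ref{sec:setup} formulates the problem and Section \ref{sec:results} states the theorems. Explicit estimators are compared with the CMDPDE in Section \ref{sec:example}, and Section \ref{sec:conclusion} discusses what remains open. The proofs are in the Appendices.

\section{Model Set-up and the Class of Estimators}\label{sec:setup}
\subsection{Sensitivity and Efficiency}
Let $X$ be a nonsingular $p$-variate normal vector. Its parameter $\theta$ consists of the means $\mu_j$, the variances $\sigma_j^2$ and the correlations $\rho_{jl}$, $j<l$, all unknown. We consider two targets $\tau$, indexed by $m\in\{1,2\}$. For $m=1$ the target is the vector of means, and for $m=2$ it is the vector of correlations. Thus $\tau$ has $d=\binom pm$ components $\tau_A$, one for each $m$-element subset $A$ of $\{1,\dots,p\}$.

Location errors are measured in marginal standard deviations, so we evaluate estimators at $N_p(0,R)$, where $R$ is a correlation matrix. An \emph{influence function for $\tau$ at $R$} is here a bounded Borel map $\psi:\R^p\to\R^d$ such that, at this parameter value,
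\begin{equation}\label{eq:if}
\E_\theta\psi(X)=0,\qquad \frac{\partial}{\partial\theta}\E_\theta\psi(X)=\frac{\partial\tau}{\partial\theta}.
\end{equation}
These are the usual conditions for a regular asymptotically linear estimator \cite{rieder}. Its \emph{sensitivity} and \emph{variance} are
\[
\gamma(\psi)=d^{-1/2}\operatorname*{ess\,sup}_{x}\|\psi(x)\|,\qquad V(\psi)=d^{-1}\E\|\psi(X)\|^2,
\]
where $\|\cdot\|$ is the Euclidean norm. The essential supremum only strengthens the lower bounds; our constructions satisfy their bounds at every $x$. At $R=I_p$, the score for $\tau_A$ is $\Lambda_A(x)=\prod_{j\in A}x_j$, and the maximum likelihood estimator has $V=1$. At this point, therefore, $1/V$ is the asymptotic efficiency and $\gamma^2\ge V\ge1$. We call $V-1$ the \emph{excess variance}.

\subsection{Estimators Based on $k$-variate Margins}
We say that $\psi$ has \emph{order $k$} if it is a sum of bounded Borel functions, each depending on at most $k$ coordinates of $x$. Every component of $\psi$ may use all the $k$-variate margins. The CMDPDE has order one for location and order two for correlations. Regular M-estimators that minimize a sum of pairwise criteria have order two.

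\begin{remark}\rm
Suppose that a functional depends on a distribution only through its $k$-variate margins. Suppose also that, for some bounded $\psi$ and every bounded centred $f$, its derivative along $(1+\epsilon f)\,dN_p(0,I_p)$ at $\epsilon=0$ is $\E(\psi f)$. If $f$ is a product of centred functions of more than $k$ distinct coordinates, these margins do not move, so $\E(\psi f)=0$. Hence all Hoeffding components of $\psi$ involving more than $k$ coordinates vanish, and $\psi$ agrees almost everywhere with a function of order $k$.
\end{remark}

For $k\ge m$, the best trade-off in high dimension and the least excess sensitivity in dimension $p$ are
\begin{align}
\Delta_{m,k}(c)&=\inf\Big\{\limsup_{p\to\infty}V(\psi_p)-1:\ \limsup_{p\to\infty}\gamma(\psi_p)\le c\Big\},\label{eq:Delta}\\
\Gamma_{m,k,p}&=\inf\ \gamma(\psi_p)^2-1.\notag
\end{align}
In both, $\psi_p$ ranges over influence functions of order $k$ at $I_p$, and the infimum of the empty set is $\infty$.

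\subsection{Two Benchmarks}
Let $Z$ be standard normal, with density $\phi$, distribution $\Phi$ and tail $\bar\Phi=1-\Phi$. Define
\[
L(c)=\inf\{\E g(Z)^2-1:\ \E Zg(Z)=1,\ |g|\le c\}.
\]
Put $H_M(x)=\max\{-M,\min(x,M)\}$ and $a_M=\E ZH_M(Z)=2\Phi(M)-1$. For $c>\sqrt{\pi/2}$, Hampel's theorem \cite{hampel,hrrs} states that the infimum is attained by $H_M/a_M$, where $M/a_M=c$. On this range $L$ is continuous and decreasing, and
\[
L(M/a_M)=\frac{\E\{Z-H_M(Z)\}^2-(1-a_M)^2}{a_M^2}.
\]
Since $\E\{Z-H_M(Z)\}^2=2\int_0^\infty u^2\phi(M+u)\,du\sim4\phi(M)/M^3$, it follows that
\begin{equation}\label{eq:L}
L(c)\sim 4\phi(c)/c^3\qquad(c\to\infty).
\end{equation}

At $R=I_p$, the CMDPDE with tuning parameter $\beta>0$ has influence function $g_\beta(x_j)$ for $\mu_j$ and $g_\beta(x_j)g_\beta(x_l)$ for $\rho_{jl}$, where $g_\beta(x)=(1+\beta)^{3/2}xe^{-\beta x^2/2}$ \cite{cbg}. Consequently
\begin{equation}\label{eq:dpd}
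\gamma=\left\{\frac{(1+\beta)^3}{e\beta}\right\}^{m/2},\qquad V=\left\{\frac{(1+\beta)^2}{1+2\beta}\right\}^{3m/2}.
\end{equation}
As $\beta\to0$, its excess variance is of order $\gamma^{-4}$ for location and $\gamma^{-2}$ for correlations.

\section{Theoretical Results}\label{sec:results}
\subsection{Lower Bounds in Every Dimension}
For $k\ge2$, let
\[
\kappa_k=(k-1)\cot\frac{\pi}{4(k-1)}.
\]
Thus $\kappa_2=1$, $\kappa_3=2+2\sqrt2$, and $\kappa_k\sim4k^2/\pi$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $p\ge m$ and $k\ge m$. Let $\psi$ be an influence function of order $k$ at $I_p$, with sensitivity $\gamma$ and variance $V$.
\begin{enumerate}
\item[(a)] For location, $V-1\ge L\big((2k-1)\gamma\big)$.
\item[(b)] For correlations,
$V-1\ge\max\Big\{L\big(\sqrt2\,(k-1)\gamma\big),\ \bar\Phi\big(\sqrt{\kappa_k\gamma+1}\,\big)^2\Big\}$.
\end{enumerate}
\end{theorem}

Neither bound involves $p$. For fixed $k$ and bounded sensitivity, the efficiency therefore stays away from one however large the dimension is, in contrast with the spatial median. For $k=1$, the coordinatewise Huber estimators attain equality in (a).

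\subsection{Sharpness of the Bounds}
\subsubsection{Margins of Fixed Dimension}
The next result shows that $2k-1$ and $\kappa_k$ are the correct constants for every $k$.

\begin{theorem}[Fixed Order]\label{thm:fixed}
Fix $k$ and let $c\to\infty$.
\begin{enumerate}
\item[(a)] If $k\ge1$, then $\Delta_{1,k}(c)\big/L\big((2k-1)c\big)\to1$.
\item[(b)] If $k\ge2$, then $-\log\Delta_{2,k}(c)\sim\kappa_kc$.
\end{enumerate}
\end{theorem}

For large $c$, passing from single variables to pairs thus multiplies the exponent for location by nine. Passing from pairs to triples multiplies the exponent for correlations by $2+2\sqrt2$.

\subsubsection{Margins of Growing Dimension}
When $k$ grows, the sensitivity may be held close to its lower limit of one.

\begin{theorem}[Growing Order]\label{thm:growing}
As $k\to\infty$, uniformly in $c\ge1+1/k$,
\begin{enumerate}
\item[(a)] $-\log\Delta_{1,k}(c)=(2+o(1))\,c^2k^2$;
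\item[(b)] $(1-o(1))\,ck^2\le-\log\Delta_{2,k}(c)\le(1+o(1))\min(c,4/\pi)\,ck^2$.
\end{enumerate}
\end{theorem}

The two sides of (b) agree asymptotically when $c\to1$. We next let the order and the dimension grow together, at arbitrary relative speeds.

\begin{theorem}[Least Sensitivity]\label{thm:least}
As $k,p\to\infty$ with $k\le p$,
\begin{enumerate}
\item[(a)] $-\log\Gamma_{1,k,p}\sim\min(2k^2,\log p)$;
\item[(b)] $(1-o(1))\min(k^2/2,\log p)\le-\log\Gamma_{2,k,p}\le(1+o(1))\min(k^2,\log p)$.
\end{enumerate}
\end{theorem}

Unrestricted estimators correspond to $k=p$ and have $\Gamma_{m,p,p}=p^{-1+o(1)}$. For location, this level is reached if and only if $k\ge(1-o(1))\sqrt{(\log p)/2}$. For correlations, the required $k$ lies asymptotically between $\sqrt{\log p}$ and $\sqrt{2\log p}$.

\subsection{Correlated Components}
The constructions do not need independence. The following condition is enough.

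\begin{assumption}\label{as:weak}
The positive definite correlation matrices $R_p$ satisfy $\bar\rho_p^{\,2}=\binom p2^{-1}\sum_{j<l}\rho_{jl}^2\to0$ as $p\to\infty$.
\end{assumption}

It holds whenever the largest eigenvalue of $R_p$ is $o(p)$. This covers both covariance structures simulated in \cite{cbg}.

\begin{theorem}[Weak Correlation]\label{thm:weak}
Under Assumption \ref{as:weak}, define $\Delta^R_{m,k}(c)$ by \eqref{eq:Delta} with influence functions at $R_p$. The upper bounds on $\Delta_{m,k}(c)$ in Theorems \ref{thm:fixed} and \ref{thm:growing} hold for $\Delta^R_{m,k}(c)$, uniformly over such sequences. Hence both theorems remain true when $\Delta_{m,k}(c)$ is replaced by the supremum of $\Delta^R_{m,k}(c)$ over these sequences.
\end{theorem}

\begin{remark}\rm
Some restriction on $R$ is needed. Let all correlations equal $\rho>0$, and differentiate in \eqref{eq:if} along the location direction $\one=(1,\dots,1)^\top$. This gives $\one=\E\{\psi(X)\,\one^\top R^{-1}X\}$. The normal variable $\one^\top R^{-1}X$ has variance at most $1/\rho$, so $\gamma\ge\sqrt{\pi\rho/2}$. If $\rho>2/\pi$, no location estimator of any order has sensitivity approaching one.
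\end{remark}

\begin{remark}\label{rem:onestep}\rm
The influence functions constructed below are realized by the standard one-step method with sample splitting (Klaassen (1987) \cite{klaassen}). Fix $p$. The proof of Theorem \ref{thm:weak} gives, for every $R$, a linear combination of fixed bounded functions with coefficients continuous in $R$. Restoring location and scale gives a family $\psi_\theta$ that is locally uniformly bounded and continuous in $L_2$.

Compute a $\sqrt n$-consistent componentwise estimate $\tilde\theta$ from one half of the sample, and add to $\tau(\tilde\theta)$ the average of $\psi_{\tilde\theta}$ over the other half. Exchange the halves and average the two results. By \eqref{eq:if}, $\E_\theta\psi_{\tilde\theta}=\tau(\theta)-\tau(\tilde\theta)+O(\|\tilde\theta-\theta\|^2)$. Together with the $L_2$ continuity, this shows that the estimator is asymptotically linear with influence function $\psi_\theta$. It uses only the $k$-variate margins of the two halves.
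\end{remark}

\section{Example: Explicit Estimators of Low Order}\label{sec:example}
Much of the gain is already available for very small $k$. Let $s_M=\E H_M(Z)^2$, and consider the following influence function of order two for location at $I_p$:
\begin{equation}\label{eq:pair}
\psi_j(x)=\frac{H_M(x_j)}{2a_M}\bigg\{3-\frac1{(p-1)s_M}\sum_{l\ne j}H_M(x_l)^2\bigg\}.
\end{equation}
If $M^2\le4s_M$, both $\gamma^2$ and $V$ tend to $s_M/a_M^2$. The factor in braces leaves the limiting efficiency of the coordinatewise Huber estimator unchanged, and it lowers the sensitivity to the smallest value compatible with that efficiency. For correlations, an analogue of order three is
\begin{equation}\label{eq:triple}
\psi_{jl}(x)=\frac{H_M(x_j)H_M(x_l)}{a_M^2}\bigg\{2-\frac1{(p-2)s_M}\sum_{i\ne j,l}H_M(x_i)^2\bigg\}.
\end{equation}
If $M^2\le(1+\sqrt2)s_M$, both $\gamma^2$ and $V$ tend to $(s_M/a_M^2)^2$. These claims are verified in Appendix \ref{app:example}, which also defines the two other new entries of Table \ref{tab}. All entries of the table are evaluations of closed forms.

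\begin{table}[h]
\centering
\begin{tabular}{llccc}
\hline
Target & Method & Order & Sensitivity & Efficiency (\%)\\
\hline
Location & CMDPDE, $\beta=0.1$ & 1 & 2.213 & 98.8\\
 & CMDPDE, $\beta=0.3$ & 1 & 1.641 & 92.1\\
 & CMDPDE, $\beta=0.5$ & 1 & 1.576 & 83.8\\
 & Coordinatewise Huber, $M=1.89$ & 1 & 2.008 & 98.6\\
 & Coordinatewise median & 1 & 1.253 & 63.7\\
 & Equation \eqref{eq:pair}, $M=1.89$ & 2 & 1.007 & 98.6\\
 & Lemma \ref{lem:amp} with $r=2$, $M=3.2$ & 3 & 1.0001 & 99.98\\[1ex]
Correlations & CMDPDE, $\beta=0.1$ & 2 & 4.896 & 97.5\\
 & CMDPDE, $\beta=0.3$ & 2 & 2.694 & 84.9\\
 & CMDPDE, $\beta=0.5$ & 2 & 2.483 & 70.2\\
 & Quadrant correlation & 2 & 1.571 & 40.5\\
 & Equation \eqref{eq:triple}, $M=1.25$ & 3 & 1.065 & 88.2\\
 & Product form of \eqref{eq:pair}, $M=1.89$ & 4 & 1.014 & 97.3\\
\hline
\end{tabular}
\caption{Limits of the sensitivity $\gamma$ and the efficiency $1/V$ at $N_p(0,I_p)$ as $p\to\infty$.}
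\label{tab}
\end{table}

\section{Concluding Remarks}\label{sec:conclusion}
At the normal model with many weakly correlated variables, the trade-off achieved by the CMDPDE can be improved considerably. For location, the improvement needs nothing beyond the pairs which that estimator already examines. Theorem \ref{thm:lower} limits every further improvement based on $k$-variate margins at independent components, and its constants $2k-1$ and $\kappa_k$ are sharp as the dimension and then the sensitivity grow.

Two constants for correlations are not determined, namely those in Theorem \ref{thm:growing}(b) for fixed $c>1$ and in Theorem \ref{thm:least}(b). The lower bounds give the worst case under Assumption \ref{as:weak}; they are not claimed at each individual $R$. The criteria are those of infinitesimal robustness, with the sample size tending to infinity before the dimension. We make no claim about breakdown, bias at a fixed contamination level, or positive definiteness in finite samples. Since the weights in \eqref{eq:pair} and \eqref{eq:triple} can be negative, those properties need separate study. Finally, the order restricts the information used by an estimator, and our bounds say nothing about computing time.

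\begin{appendices}
\section{Auxiliary Results}
For odd $N$ and $t=\sin^2\omega$ with $0\le\omega\le\pi/2$, define $S_N$ and $C_N$ by
\[
\sin N\omega=S_N(t)\sin\omega,\qquad \cos N\omega=C_N(t)\cos\omega .
\]
By de Moivre's formula they are polynomials of degree $(N-1)/2$:
\begin{equation}\label{eq:SC}
S_N(t)=\sum_i(-1)^i\binom N{2i+1}t^i(1-t)^{\frac{N-1}2-i},\qquad
C_N(t)=\sum_i(-1)^i\binom N{2i}t^i(1-t)^{\frac{N-1}2-i}.
\end{equation}
They satisfy $S_N(0)=N$, $C_N(0)=1$ and
\begin{equation}\label{eq:pyth}
tS_N(t)^2+(1-t)C_N(t)^2=1 .
\end{equation}
The following inequalities are classical. A short proof is included for completeness.

\begin{lemma}\label{lem:poly}
Let $Q$ be a real polynomial of degree at most $n-1$ with $|w(t)Q(t)|\le1$ on $[0,1]$.
\begin{enumerate}
\item[(a)] If $w(t)=\sqrt t$, then $|Q(0)|\le2n-1$.
\item[(b)] If $w(t)=2\sqrt{t(1-t)}$, then $|Q(0)|\le n$.
\item[(c)] If $w(t)=t$, then $|Q(0)|\le n\cot\{\pi/(4n)\}$.
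\end{enumerate}
In each case the bound equals $Q^*(0)$ for an admissible polynomial $Q^*$.
\end{lemma}

\begin{proof}
In (a), take $Q^*=S_{2n-1}$. In (b), take $Q^*(t)=\sin(2n\omega)/\sin(2\omega)$, a polynomial of degree $n-1$ in $\cos2\omega=1-2t$. In (c), let $T_n$ be the Chebyshev polynomial, put $z=\cos\{\pi/(2n)\}$, and take $Q^*(t)=-T_n(z-(1+z)t)/t$. This is a polynomial because $T_n(z)=0$, and $Q^*(0)=(1+z)T_n'(z)=n\cot\{\pi/(4n)\}$.

In each case $|wQ^*|\le1$ on $[0,1]$, and there are points $0<t_1<\dots<t_n\le1$ with $w(t_i)Q^*(t_i)=(-1)^{i-1}$. Lagrange interpolation gives $Q(0)=\sum_ic_iQ(t_i)$, where $c_i=\prod_{j\ne i}t_j/(t_j-t_i)$ has sign $(-1)^{i-1}$. Hence $|Q(0)|\le\sum_i|c_i|/w(t_i)=Q^*(0)$.
\end{proof}

Below, $\nu$ is a probability measure on $\R$ and $\nu(f)=\int f\,d\nu$. A \emph{profile of order $k$} is a map
\[
\Psi(z;\nu)=\int K(z,y)\,\nu^{k-m}(dy),\qquad z\in\R^m,
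\]
whose kernel $K$ is bounded, Borel, symmetric in the coordinates of $z$, odd in each of them, and even in each coordinate of $y$. Any finite sum of terms $f(z)\nu(f_1)\cdots\nu(f_i)$ with $i\le k-m$, bounded factors and these symmetries is a profile. Its \emph{norm} and \emph{core} are
\[
\|\Psi\|=\sup_\nu\Big\{\int\Psi(z;\nu)^2\,\nu^m(dz)\Big\}^{1/2},\qquad g=\Psi(\cdot\,;\Phi).
\]
Its \emph{slope} is $\E\{g(Z_1,\dots,Z_m)Z_1\cdots Z_m\}$, where the $Z_i$ are independent and standard normal.

\begin{lemma}\label{lem:transfer}
Let $\Psi$ be a profile of order $k$ with slope one. For every $p\ge\max(k,2)$ there is an influence function $\psi_p$ of order $k$ at $I_p$ with
\[
d^{-1/2}\sup_x\|\psi_p(x)\|\le\|\Psi\|+2k^2\|K\|_\infty/p .
\]
Moreover, $V(\psi_p)\to\E g^2$. In particular, $\Delta_{m,k}(c)\le\E g^2-1$ whenever $\|\Psi\|\le c$.
\end{lemma}

\begin{proof}
Let $\psi_{p,A}(x)$ be the average of $K(x_A,x_J)$ over the ordered $(k-m)$-tuples $J$ of distinct indices outside $A$. It is odd in each coordinate in $A$ and even in all other coordinates. The scores at $I_p$ are $x_j$, $(x_j^2-1)/2$ and $x_jx_l$. By parity, $\psi_{p,A}$ has mean zero and is orthogonal to every score except $\Lambda_A$. Also $\E\psi_{p,A}\Lambda_A$ equals the slope. This proves \eqref{eq:if}.

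Let $\nu_x=p^{-1}\sum_j\delta_{x_j}$. Then $\Psi(x_A;\nu_x)$ is the average of $K(x_A,x_J)$ over all tuples $J$. The proportion of tuples that repeat an index or meet $A$ is at most $k^2/(2p)$. Therefore
\[
|\psi_{p,A}(x)-\Psi(x_A;\nu_x)|\le k^2\|K\|_\infty/p .
\]
For both values of $m$,
\[
d^{-1}\sum_A\Psi(x_A;\nu_x)^2\le\frac p{p-1}\|\Psi\|^2\le(1+1/p)^2\|\Psi\|^2 .
\]
The triangle inequality and $\|\Psi\|\le\|K\|_\infty$ give the first claim. Finally, $\E K(X_A,X_J)K(X_A,X_{J'})=\E g^2$ when $J$ and $J'$ are disjoint, and the proportion of other pairs $(J,J')$ tends to zero.
\end{proof}

\begin{lemma}\label{lem:amp}
Let $h$ be an odd Borel function with $s=\E h(Z)^2\in(0,\infty)$, and let $r\ge1$ be an integer. Suppose that $|h|\le B$, where $B=\sqrt s/\sin\{\pi/(4r+2)\}$. Then
\[
\lambda(\nu)=B^{-1}S_{2r+1}\big(\nu(h^2)/B^2\big)
\]
is a polynomial of degree $r$ in $\nu(h^2)$. It satisfies $\nu(h^2)\lambda(\nu)^2\le1$ for all $\nu$, and $\lambda(\Phi)=s^{-1/2}$.
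\end{lemma}

\begin{proof}
Write $\nu(h^2)/B^2=\sin^2\omega$. Then $\sqrt{\nu(h^2)}\,\lambda(\nu)=\sin\{(2r+1)\omega\}$. For $\nu=\Phi$ we have $(2r+1)\omega=\pi/2$.
\end{proof}

We record the variances of two kinds of core. The core $H_M$ has slope $a_M$, and after division by this slope its excess variance is
\begin{equation}\label{eq:core1}
L(M/a_M)\le L(M).
\end{equation}
Next, suppose that the core is $xy\one_D(x,y)$, where $D$ contains the disc $x^2+y^2\le M^2$. Its slope $a$ equals its second moment, and polar coordinates give
\[
0\le1-a\le\delta(M):=\tfrac18(M^4+4M^2+8)e^{-M^2/2}.
\]
After division by $a$, its excess variance is
\begin{equation}\label{eq:core2}
\frac1a-1\le\frac{\delta(M)}{1-\delta(M)}=e^{-(1+o(1))M^2/2}\qquad(M\to\infty).
\end{equation}

\section{Proofs of the Theorems}
\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
For each signed permutation matrix $P$ there is a signed permutation matrix $O_P$ with $\Lambda(Px)=O_P\Lambda(x)$. Replace $\psi(x)$ by the average of $O_P^\top\psi(Px)$ over $P$. This preserves the order and the identity $\E\psi^\top\Lambda=d$. By convexity it increases neither the sensitivity nor the variance.

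Let $A=\{1,\dots,m\}$. Now $\psi_A$ is symmetric in the coordinates in $A$ and odd in each of them, and $\E\psi_A\Lambda_A=1$. In a decomposition of $\psi_A$ into $k$-variate terms, take the odd part in each of these coordinates. Every term that omits one of them disappears. The remaining terms involve at most $k-m$ coordinates outside $A$.

For $\nu\ll\Phi$, let $\Psi(x_A;\nu)$ be the integral of $\psi_A$ over the other coordinates with respect to $\nu^{p-m}$. Under $\nu^p$, all components of $\psi$ have the same second moment, and $\|\psi\|^2\le d\gamma^2$ almost surely. Jensen's inequality gives
\begin{equation}\label{eq:constraint}
\int\Psi(z;\nu)^2\,\nu^m(dz)\le\gamma^2 .
\end{equation}
The function $g=\Psi(\cdot\,;\Phi)$ has slope one and satisfies $\E g^2\le V$.

Let $G$ be a Borel set with $\Phi(G)>0$, let $\Phi_G$ be $\Phi$ conditioned on $G$, and put $\nu_t=(1-t)\Phi+t\Phi_G$. For fixed $z$, $\Psi(z;\nu_t)$ is a polynomial in $t$ of degree at most $k-m$.

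(a) Put $Q(t)=\int\Psi(x;\nu_t)\,\Phi_G(dx)$. Since $\nu_t\ge t\Phi_G$, \eqref{eq:constraint} implies $tQ(t)^2\le\gamma^2$. Lemma \ref{lem:poly}(a) with $n=k$ gives $|\int g\,d\Phi_G|\le(2k-1)\gamma$. As $G$ is arbitrary, $|g|\le(2k-1)\gamma$ almost everywhere. The claim follows from the definition of $L$.

(b) First put $Q(t)=\iint y\,\Psi(x,y;\nu_t)\,\Phi_G(dx)\Phi(dy)$. We have
\[
\nu_t\otimes\nu_t\ge t(1-t)(\Phi_G\otimes\Phi+\Phi\otimes\Phi_G).
\]
By symmetry, the Cauchy--Schwarz inequality and \eqref{eq:constraint}, $2t(1-t)Q(t)^2\le\gamma^2$. Lemma \ref{lem:poly}(b) with $n=k-1$ shows that $g_1(x)=\E\{g(x,Z)Z\}$ satisfies $|g_1|\le\sqrt2(k-1)\gamma$ almost everywhere. Moreover, $\E Zg_1(Z)=1$ and $\E g_1^2\le\E g^2\le V$. This proves the first bound.

Next put $Q(t)=\iint\Psi(x,y;\nu_t)\,\Phi_G(dx)\Phi_G(dy)$. Now \eqref{eq:constraint} gives $t^2Q(t)^2\le\gamma^2$. By Lemma \ref{lem:poly}(c), the conditional mean of $g$ on $G\times G$ is at most $\kappa_k\gamma$. Choose $G=(\sqrt{\kappa_k\gamma+1},\infty)$. The conditional mean of $Z_1Z_2-g$ on $G\times G$ is then at least one. Since $g$ has slope one,
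\[
V-1\ge\E g^2-1=\E(Z_1Z_2-g)^2\ge\Phi(G)^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
The lower bounds on $\Delta_{m,k}(c)$ follow from Theorem \ref{thm:lower}, the continuity of its right hand sides, and $\log\bar\Phi(z)\sim-z^2/2$. For the upper bounds, we construct profiles and apply Lemma \ref{lem:transfer}. In both parts, $t=\nu(|x|>b)$ for a threshold $b$, and $t_0=2\bar\Phi(b)\le e^{-b^2/2}$ is the value of $t$ at $\Phi$.

(a) Let $N=2k-1$, $b=c/2$ and $M=Nc-c^{-2}$. For large $c$ we have $M>b$. Put $h(x)=x\one\{|x|\le b\}$ and $\ell=H_M-h$, and define
\[
\Psi(x;\nu)=h(x)\frac{C_N(t)}{C_N(t_0)}+\ell(x)\frac{S_N(t)}{S_N(t_0)} .
\]
This profile has order $k$ and core $H_M$. Its two terms are supported on disjoint sets, with $\nu(h^2)\le b^2(1-t)$ and $\nu(\ell^2)\le M^2t$. By \eqref{eq:pyth},
\[
\|\Psi/a_M\|\le a_M^{-1}\max\{b/C_N(t_0),\ M/S_N(t_0)\}.
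\]
Each of $a_M$, $C_N(t_0)$ and $S_N(t_0)/N$ is $1+O(e^{-c^2/8})$. Hence this norm is at most $c$ for large $c$, and \eqref{eq:core1} gives $\Delta_{1,k}(c)\le L(M)$. Since $(Nc)^2-M^2\to0$, \eqref{eq:L} shows that $L(M)\sim L(Nc)$.

(b) Fix $\epsilon\in(0,1)$. Let $b=c^{1/4}$ and $M^2=2(1-\epsilon)\kappa_kc$. Let $Q^*$ be the extremal polynomial of Lemma \ref{lem:poly}(c) with $n=k-1$. Put $g(x,y)=xy\one\{x^2+y^2\le M^2\}$ and
\[
\Psi(x,y;\nu)=g(x,y)\Big[\one\{\min(|x|,|y|)\le b\}+\one\{\min(|x|,|y|)>b\}\frac{Q^*(t)}{Q^*(t_0)}\Big].
\]
This profile has order $k$ and core $g$. On the first set, $|g|\le bM=O(c^{3/4})$. The second set has $\nu^2$-measure $t^2$, and $|g|\le M^2/2$ everywhere. Since $|tQ^*(t)|\le1$ and $Q^*(t_0)\to\kappa_k$,
\[
\|\Psi\|\le bM+\frac{M^2}{2Q^*(t_0)}=(1-\epsilon+o(1))c .
\]
The slope tends to one, so the norm after division by the slope is at most $c$ for large $c$. By \eqref{eq:core2}, $-\log\Delta_{2,k}(c)\ge(1-\epsilon-o(1))\kappa_kc$. Now let $\epsilon\to0$.
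\end{proof}

\subsection{Proof of Theorem \ref{thm:growing}}
\begin{proof}
The lower bounds on $\Delta_{m,k}(c)$ follow from Theorem \ref{thm:lower}, \eqref{eq:L} and $\kappa_k\sim4k^2/\pi$. They are uniform because the arguments of $L$ and $\bar\Phi$ tend to infinity uniformly in $c\ge1$.

For the constructions, let $k$ be large and put
\[
b=4\sqrt{\log k},\qquad r=\lceil b\rceil,\qquad h(x)=x\one\{|x|\le b\},\qquad s=\E h(Z)^2 .
\]
Then $2\bar\Phi(b)\le k^{-8}$ and $s=1-O(k^{-7})$. Since $\sqrt s/\sin\{\pi/(4r+2)\}\ge4b\sqrt s/\pi\ge b$, Lemma \ref{lem:amp} supplies $\lambda=\lambda(\nu)$. Let $\alpha\ge1$ be a parameter. All error terms below are uniform in $\alpha$.

\medskip
(a) Put $N=2(k-r)-5$ and $M=\alpha N\sqrt s$, so that $M>b$. Let $\ell=H_M-h$ and $v=\E\ell(Z)^2>0$. Define $\zeta\in(0,\pi/2)$ and $W$ by
\[
\tan\zeta=\frac{\sqrt v}{\alpha\sqrt s},\qquad W=\frac{\sqrt v}{\sin(\zeta/N)} .
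\]
As $\sin(\zeta/N)\le(\tan\zeta)/N$, we have $W\ge M$. Hence $t=\nu(\ell^2)/W^2$ lies in $[0,1]$, and its value at $\Phi$ is $\sin^2(\zeta/N)$.

Put $w_0=\cos^2(\zeta/N)\ge3/4$ and
\[
\eta(w)=\frac{w(3w_0-w)}{2w_0^{3/2}} .
\]
On $[0,1]$, the function $\sqrt w\,(3w_0-w)$ is nonnegative and is largest at $w_0$. Therefore $0\le\eta(w)\le\sqrt w$ there, and $\eta(w_0)=\sqrt{w_0}$. Define
\begin{equation}\label{eq:big}
\Psi(x;\nu)=\frac{\sqrt s}{\cos\zeta}\Big\{h(x)\,\lambda\,\eta(1-t)\,C_N(t)+\frac{\alpha\,\ell(x)}{W}S_N(t)\Big\}.
\end{equation}
This profile has order $1+r+2+(N-1)/2=k$.

At $\nu=\Phi$ we have $\lambda=s^{-1/2}$, $\eta(1-t)C_N(t)=\cos\zeta$ and $S_N(t)/W=(\sin\zeta)/\sqrt v$. By the choice of $\zeta$, the core is exactly $h+\ell=H_M$. For general $\nu$, we use $h\ell=0$, Lemma \ref{lem:amp} and \eqref{eq:pyth} to obtain
\[
\int\Psi^2d\nu\le\frac s{\cos^2\zeta}\big\{(1-t)C_N(t)^2+\alpha^2tS_N(t)^2\big\}\le\frac{\alpha^2s}{\cos^2\zeta}=\alpha^2s+v\le\alpha^2\E H_M(Z)^2 .
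\]
By \eqref{eq:core1}, the profile $\Psi/a_M$ has slope one and excess variance at most $L(M)$, and
\begin{equation}\label{eq:saturate}
\|\Psi/a_M\|^2\le\alpha^2\{1+L(M)\},\qquad M=(2-o(1))\alpha k .
\end{equation}
Given $c\ge1+1/k$, take $\alpha=c/(1+1/k)$. For large $k$ we have $L(M)\le1/k$, so the norm is at most $c$. Lemma \ref{lem:transfer} and \eqref{eq:L} give $\Delta_{1,k}(c)\le L(M)=\exp\{-(2-o(1))c^2k^2\}$.

\medskip
(b) Now let $N$ be the largest odd integer with $N+2r+2\le k$. Put $M^2=2\alpha N^2$, so that again $M>b$, and let
\[
u(x)=\frac{x\one\{b<|x|\le M\}}{N\sqrt\alpha},\qquad t=\nu(|x|>b),\qquad q_1=\nu(u^2).
\]
Write $S=S_N(t)$ and $C=C_N(t)$. Consider the three profiles
\begin{align*}
\Psi_0&=h(x)h(y)\,\lambda^2\,(1-q_1S^2),\\
\Psi_1&=\{u(x)h(y)+h(x)u(y)\}\,\lambda\,(1-t)\,SC,\\
\Psi_2&=u(x)u(y)\one\{u(x)^2+u(y)^2\le2\}\,S^2 .
\end{align*}
Each has order at most $2+2r+N\le k$. They are supported on disjoint sets, because $\Psi_i$ vanishes unless exactly $i$ of $|x|,|y|$ exceed $b$.

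For $z,z'\in[0,2]$,
\[
zz'\big(1+\one\{z+z'\le2\}\big)\le z+z' .
\]
Indeed, $zz'\le z+z'$ on the whole square, and $2zz'\le(z+z')^2/2\le z+z'$ when $z+z'\le2$. Take $z=u(x)^2$ and $z'=u(y)^2$, and integrate with respect to $\nu^2$ over $\{|x|>b,\ |y|>b\}$. This gives
\[
q_1^2+q_2\le2tq_1,\qquad\text{where } q_2=\iint u(x)^2u(y)^2\one\{u(x)^2+u(y)^2\le2\}\,d\nu^2 .
\]
By \eqref{eq:pyth}, $(1-t)^2C^2\le1-tS^2$. Together with Lemma \ref{lem:amp}, these inequalities yield
\begin{equation}\label{eq:three}
\sum_{i=0}^2\int\Psi_i^2\,d\nu^2\le(1-q_1S^2)^2+2q_1S^2(1-tS^2)+q_2S^4=1+S^4(q_1^2+q_2-2tq_1)\le1 .
\end{equation}

At $\nu=\Phi$ we have $t\le k^{-8}$ and $q_1\le2t$. Hence each of $S/N$, $C$, $\lambda$, $1-t$ and $1-q_1S^2$ is $1+O(k^{-2})$. On its support, the core of $\Psi_i$ is therefore $c_i\,xy$, with a constant $c_i=\alpha^{-i/2}\{1+O(k^{-2})\}$.

Let $\Psi=\sum_i\Psi_i/c_i$. By \eqref{eq:three} and disjointness, $\|\Psi\|\le\alpha\{1+O(k^{-2})\}$. Its core is $xy\one_D(x,y)$, where $D$ contains the disc of radius $M$, so its slope is at least $1-\delta(M)$. Take $\alpha=c/(1+1/k)$. For large $k$, the norm after division by the slope is at most $c$. Lemma \ref{lem:transfer} and \eqref{eq:core2} give $\Delta_{2,k}(c)\le\exp\{-(1-o(1))ck^2\}$.
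\end{proof}

\subsection{Proof of Theorem \ref{thm:least}}
\begin{proof}
We begin with the lower bounds on $\Gamma_{m,k,p}$. If $\gamma>1+1/k$, then $\gamma^2-1>2/k$. Otherwise we use $\gamma^2\ge V$ in Theorem \ref{thm:lower}. In either case, \eqref{eq:L} gives
\[
\gamma^2-1\ge e^{-(2+o(1))k^2}\quad(m=1),\qquad \gamma^2-1\ge e^{-(1+o(1))k^2}\quad(m=2).
\]
For any order, $d=\E\psi^\top\Lambda\le\gamma\sqrt d\,\E\|\Lambda\|$. When $m=1$, the expansion $(\E\|X\|)^2=p-\frac12+o(1)$ gives $\gamma^2-1\ge(\frac12+o(1))/p$. When $m=2$, put $U=X/\|X\|$. Then
\[
\|\Lambda\|=2^{-1/2}\|X\|^2\Big(1-\sum_jU_j^4\Big)^{1/2}.
\]
The vector $U$ is independent of $\|X\|$, and $\E\sum_jU_j^4=3/(p+2)$. Using $\sqrt{1-z}\le1-z/2$, we find
\[
\gamma\ge\sqrt{1-\frac1p}\;\frac{2p+4}{2p+1}=1+\frac{1+o(1)}p .
\]
This proves both lower bounds.

For the upper bounds, put $k'=\min(k,\lfloor2\sqrt{\log p}\rfloor)$. Then $k'\to\infty$ and $\Gamma_{m,k,p}\le\Gamma_{m,k',p}$. Use the profile \eqref{eq:big} of order $k'$ with $\alpha=1$, divided by $a_M$.

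We need a bound on its kernel. If $0\le f\le1$, then \eqref{eq:SC} represents $S_N(\nu(f))$ and $C_N(\nu(f))$ by kernels bounded by $2^N$. Also $|h|/B\le1$, $|\ell|/W\le1$ and $\sqrt s/\cos\zeta=\sqrt{s+v}\le1$. The factor $\eta(1-t)$ has a kernel bounded by an absolute constant. Hence $\|K\|_\infty=O(2^{N+2r+1})=O(4^{k'})$, and so $k'^2\|K\|_\infty=p^{o(1)}$. Lemma \ref{lem:transfer} and \eqref{eq:saturate} give
\[
\Gamma_{1,k',p}\le e^{-(2-o(1))k'^2}+p^{-1+o(1)} .
\]

For correlations, let $\Psi$ be the same normalized location profile, but of order $\lfloor k'/2\rfloor$. The product $\Psi(x;\nu)\Psi(y;\nu)$ is a profile of order $k'$. It has slope one, norm $\|\Psi\|^2$ and a kernel of size $O(4^{k'})$. Thus
\[
\Gamma_{2,k',p}\le e^{-(1/2-o(1))k'^2}+p^{-1+o(1)} .
\]
If $k'<k$ and $p$ is large, then $k'^2/2\ge\log p$. Replacing $k'$ by $k$ therefore leaves the minima in the statement unchanged.
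\end{proof}

\subsection{Proof of Theorem \ref{thm:weak}}
\begin{proof}
All the upper bounds in question came from profiles through Lemma \ref{lem:transfer}. Fix a profile of slope one, with kernel $K$ and core $g$. It suffices to construct influence functions $\psi_p^R$ of order $k$ at $R_p$ such that
\[
\limsup_{p\to\infty}\gamma(\psi_p^R)\le\|\Psi\|,\qquad V(\psi_p^R)\to\E g^2 .
\]
The constants implied by $O(\cdot)$ below depend only on $k$ and $K$.

For a positive definite $k\times k$ correlation matrix $Q$, let $\theta_Q$ be the parameter of $N_k(0,Q)$. There is an influence function $\xi_Q$ for the whole $k$-variate parameter that is bounded uniformly in $Q$. Its components for $\mu_j$, $\sigma_j^2$ and $\rho_{jl}$ are, respectively,
\[
\sqrt{\frac\pi2}\sgn x_j,\qquad \frac{\one\{|x_j|>1\}-2\bar\Phi(1)}{\phi(1)},\qquad \sqrt{1-\rho_{jl}^2}\,\Big\{\frac\pi2\sgn(x_jx_l)-\arcsin\rho_{jl}\Big\}.
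\]
Let $F(\theta)=\E_\theta K$, which is a smooth function of the $k$-variate parameter. Let $A$ denote the first $m$ positions, and put
\[
K_Q=K-F(\theta_Q)-\{\nabla F(\theta_Q)-\nabla\tau_A\}^\top\xi_Q .
\]
By construction, $K_Q$ satisfies \eqref{eq:if} for $\tau_A$ at $Q$. The parity argument in Lemma \ref{lem:transfer} shows that $K_{I_k}=K$.

Let $\rho(Q)$ be the largest absolute off-diagonal entry of $Q$, with $\rho(Q)=0$ for a $1\times1$ matrix. Put $\chi=\max\{0,1-2k\rho(Q)\}$ and
\[
\widetilde K_Q=\chi K_Q+(1-\chi)\,\xi_{Q,A},
\]
where $\xi_{Q,A}$ is the component of $\xi_Q$ for $\tau_A$. This function also satisfies \eqref{eq:if}. The matrices with $\rho(Q)\le1/(2k)$ form a compact convex set of positive definite matrices, and $1-\chi\le2k\rho(Q)$. The smoothness of $F$ therefore gives
\[
\|\widetilde K_Q-K\|_\infty=O(\rho(Q))\qquad\text{for all }Q .
\]

In the definition of $\psi_{p,A}$ in Lemma \ref{lem:transfer}, replace $K(x_A,x_J)$ by $\widetilde K_Q(x_A,x_J)$, where $Q$ is the corresponding submatrix of $R_p$. The result $\psi^R_p$ is an influence function of order $k$ at $R_p$. For a uniformly chosen principal submatrix $Q$ of any given size at most $2k$, the mean of $\rho(Q)^2$ is at most $2k^2\bar\rho_p^{\,2}$. By Jensen's inequality,
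\begin{equation}\label{eq:close}
d^{-1}\sup_x\|\psi_p^R(x)-\psi_p(x)\|^2=O(\bar\rho_p^{\,2})\to0 .
\end{equation}
This proves the claim about the sensitivity.

In dimension at most $2k$, the total variation distance between $N(0,Q)$ and the standard normal law is $O(\rho(Q))$. This follows from smoothness near the identity and is trivial away from it. Hence the average of $\E K(X_A,X_J)K(X_A,X_{J'})$ over $A$, $J$ and $J'$ changes by $O(\bar\rho_p)$ when $I_p$ is replaced by $R_p$. Lemma \ref{lem:transfer} and \eqref{eq:close} now give $V(\psi_p^R)\to\E g^2$.

The last assertion of the theorem follows because $R_p=I_p$ satisfies Assumption \ref{as:weak}.
\end{proof}

\section{Details of the Explicit Estimators}\label{app:example}
Suppose that $M\le\sqrt{s_M}/\sin\{\pi/(4r+2)\}$, and apply Lemma \ref{lem:amp} to $h=H_M$. The profile
\[
\Psi(x;\nu)=\sqrt{s_M}\,\lambda(\nu)H_M(x)/a_M
\]
has order $r+1$, core $H_M/a_M$ and squared norm $s_M/a_M^2$. By Lemma \ref{lem:transfer} and $\gamma^2\ge V$, both $\gamma^2$ and $V$ tend to $s_M/a_M^2$.

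For $r=1$ we have $\sqrt{s_M}\,\lambda(\nu)=\{3-\nu(H_M^2)/s_M\}/2$, which gives \eqref{eq:pair}. The choice $M=1.89$ has $a_M\approx0.9412$ and $s_M\approx0.8984$, so it satisfies $M^2\le4s_M$, and $s_M/a_M^2\approx1.0140$. For $r=2$, the choice $M=3.2$ has $s_M\approx0.9974$. It is admissible because $1/\sin(\pi/10)=1+\sqrt5$, and $s_M/a_M^2\approx1.0002$. The last row of Table \ref{tab} uses the product profile $\Psi(x;\nu)\Psi(y;\nu)$ with $r=1$, which squares both the norm and the variance.

Finally, \eqref{eq:triple} comes from the profile $H_M(x)H_M(y)(2-z)/a_M^2$, where $z=\nu(H_M^2)/s_M$. Its $L_2(\nu^2)$ norm is $|z(2-z)|\,s_M/a_M^2$. We have $|z(2-z)|\le1$ for $0\le z\le1+\sqrt2$, with equality at $z=1$, which is the value at $\Phi$. The choice $M=1.25$ has $a_M\approx0.7887$ and $s_M\approx0.6622$, so it satisfies $M^2\le(1+\sqrt2)s_M$, and $s_M/a_M^2\approx1.0646$.
\end{appendices}

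\end{document}
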